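# A Short Convergence Proof of Adaptive Proximal Point Algorithms for Total Variation Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Wu and Yu proved that their adaptive proximal point algorithm (APPA) converges when a solution exists and the proximal matrices, possibly nonsymmetric, are uniformly positive definite and uniformly bounded. This paper gives a short, self-contained proof of that theorem for every solvable, continuous, monotone variational inequality on a closed convex subset of $R^n$. The classical contraction estimate is kept, but the decrease is measured by one fixed continuous function, the distance to the graph of the problem. A three-sentence minimization argument then replaces the usual analysis of cluster points. Under the same assumptions we obtain an $O(1/N)$ bound for a step-size weighted average. An example shows that the bound originally stated for the unweighted average can fail.

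**Keywords** Total Variation, Image Restoration, Proximal Point Algorithm, Fejér Monotonicity

**AMS 2010 subject classifications** 68U10, 90C30

## 1. Introduction

Recovering an image $y$ from a blurred and noisy observation $z$ is an ill-conditioned problem. The total variation (TV) model of Rudin, Osher and Fatemi [13] stabilizes it by solving

$$\min_{y\in\mathcal Y}\ \|y\|_{TV}+\frac{\lambda}{2}\|By-z\|^2, \tag{1}$$

where $B$ is the blurring matrix, $\lambda>0$, $\mathcal Y$ is closed and convex, and $\|\cdot\|$ is the Euclidean norm. With $A^T$ the discrete gradient and $\mathcal X$ a product of unit discs, one for each pixel, (1) takes the form

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ y^TAx+\frac{\lambda}{2}\|By-z\|^2. \tag{2}$$

Primal-dual methods for (2) were developed by Zhu and Chan [16] and by Chambolle and Pock [4]. In [10], He and Yuan interpreted such methods as proximal point steps, followed if necessary by a correction. Corrections of this kind go back to Solodov and Tseng [15] and He [8], and they were combined with a fixed linear proximal term in [9]. In [5], Chen, Wu and Yu let the proximal matrix change at every iteration. Their main result [5, Theorem 2] is the global convergence of the resulting method, APPA.

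More general theorems, with nonlinear proximal terms in Hilbert spaces, were later proved by Bùi and Combettes [2, Theorem 4.2 and Remark 4.3] and by Giselsson [7, Section 5]. Recently, Marcavillaca and Roldán [12, Theorem 3.5] treated inexact steps.

The proofs in [2, 5, 7, 12] share two stages. The first is a contraction inequality. The second shows that the difference between iterate and predictor tends to zero, and that the proximal term does too. It then extracts a convergent subsequence, passes to the limit in the prediction step, and returns to the whole sequence.

In this paper, we simplify the second stage. We write the contraction inequality in terms of a continuous residual $\rho$ that involves neither the predictors nor the proximal matrices. The limit of the algorithm is then found directly, as a minimizer of $\rho$ on the closure of the set of iterates.

The gain is in the number of steps and of sequences to be followed. In printed length it is small, because the known proof is already short in finite dimensions. The first stage is the classical computation of [8, 9, 10, 15], which we have not been able to avoid. Our argument also uses compactness, so it does not give the Hilbert space results of [2, 7, 12].

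Two further ideas are borrowed. Regarding a predictor as a point of a graph is as in Solodov and Svaiter [14] and in [2]. Combining Fejér monotonicity with a continuous residual is a known principle; see Kohlenbach, López-Acedo and Nicolae [11]. What we add to the earlier analyses of the algorithm is the choice of residual, which makes this principle apply at once although the matrices vary.

Section 2 introduces the variational inequality (VI) and the residual. Section 3 recalls the algorithm and proves its convergence and the rate. Two examples are given in Section 4, and Section 5 concludes.

## 2. Preliminaries

### 2.1. The VI form of (2)

The saddle points of (2) are the solutions of

$$u^*\in\Omega,\qquad (u-u^*)^TF(u^*)\ge 0,\quad\forall u\in\Omega, \tag{3}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}-A^Ty\\Ax+\lambda B^T(By-z)\end{pmatrix},\qquad \Omega=\mathcal X\times\mathcal Y .$$

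From now on we assume only the following:

- $\Omega\subset R^n$ is closed and convex.
- $F:\Omega\to R^n$ is continuous and monotone, that is, $(u-v)^T(F(u)-F(v))\ge0$ for all $u,v\in\Omega$.
- The solution set $\Omega^*$ of (3) is nonempty.

The first two properties hold for (2), and the third is also part of the setting of [5]. We fix a symmetric positive definite matrix $H$ and write $\|u\|_H^2=u^THu$.

### 2.2. The residual

Consider the graph of the problem,

$$G=\{(v,g)\in\Omega\times R^n:\ (u-v)^T(F(v)-g)\ge0,\ \ \forall u\in\Omega\}. \tag{4}$$

It is an intersection of closed sets, and $(u,0)\in G$ means exactly that $u\in\Omega^*$. For $u\in R^n$, let

$$\rho(u)=\inf_{(v,g)\in G}\big(\|u-v\|^2+g^TH^{-1}g\big)^{1/2}. \tag{5}$$

This is the distance, in a norm on $R^n\times R^n$, from $(u,0)$ to the nonempty closed set $G$. Hence *$\rho$ is continuous and vanishes exactly on $\Omega^*$.*

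## 3. The Algorithm and Its Convergence

### 3.1. Algorithm

The method of [5] is as follows.

> **APPA.** Choose $u^1\in R^n$ and $\gamma\in(0,2)$. At iteration $k$, choose a matrix $M_k$.
>
> **Prediction Step:** Find $\tilde u^k\in\Omega$ such that
> $$(u-\tilde u^k)^T\big(F(\tilde u^k)+M_k(\tilde u^k-u^k)\big)\ge0,\quad\forall u\in\Omega. \tag{6a}$$
>
> **Correction Step:** With $d_k=u^k-\tilde u^k$ and $g_k=M_kd_k$, set
> $$u^{k+1}=u^k-\alpha_kH^{-1}g_k,\qquad \alpha_k=\gamma\,\frac{d_k^Tg_k}{g_k^TH^{-1}g_k}. \tag{6b}$$

The matrices need not be symmetric and may depend on the iterates. As in [5], we assume that there are constants $c,m>0$ such that, for all $k$:

**A1:** $u^TM_ku\ge c\|u\|^2$ for all $u\in R^n$.

**A2:** $\|M_k^TH^{-1}M_k\|\le m$.

The predictor is well defined, since a VI with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution [6, Theorem 2.3.3]. By (4), condition (6a) says that $(\tilde u^k,g_k)\in G$.

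By A1, the denominator in (6b) vanishes only if $d_k=0$. In that case $u^k$ solves (3), and we put $\alpha_k=\gamma c/m$, so that $u^{k+1}=u^k$. The relation $\alpha_k\,g_k^TH^{-1}g_k=\gamma\,d_k^Tg_k$ then holds in all cases.

### 3.2. Convergence

We first express the contraction property in terms of $\rho$.

**Theorem 1**

*Under the assumptions of Section 2.1, A1 and A2, the APPA iterates satisfy*

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-C\rho(u^k)^2,\quad\forall u^*\in\Omega^*, \tag{7}$$

*where $C=\dfrac{\gamma(2-\gamma)c^2}{m(1+m)}>0$.*

*Proof.* A1 and A2 give $d_k^Tg_k\ge c\|d_k\|^2$ and $g_k^TH^{-1}g_k\le m\|d_k\|^2$. Together with $(\tilde u^k,g_k)\in G$, these yield

$$\alpha_k\ge\frac{\gamma c}{m},\qquad \rho(u^k)^2\le(1+m)\|d_k\|^2\le\frac{1+m}{c}\,d_k^Tg_k. \tag{8}$$

For $u\in\Omega$, (6a) and monotonicity give $(\tilde u^k-u)^Tg_k\ge(\tilde u^k-u)^TF(\tilde u^k)\ge(\tilde u^k-u)^TF(u)$. Expanding the square with (6b), we therefore get

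$$\begin{aligned}\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2&=2\alpha_k(u^k-u)^Tg_k-\gamma\alpha_k\,d_k^Tg_k\\&\ge2\alpha_k(\tilde u^k-u)^TF(u)+(2-\gamma)\alpha_k\,d_k^Tg_k.\end{aligned} \tag{9}$$

For $u=u^*$, the first term in the last line is nonnegative by (3), and the second is at least $C\rho(u^k)^2$ by (8). $\square$

The main theorem of [5] now follows.

**Theorem 2**

*Under the assumptions of Section 2.1, A1 and A2, the APPA sequence $\{u^k\}$ converges to a solution of (3).*

*Proof.* By (7) the iterates are bounded, so $\rho$ attains its minimum over the closure of $\{u^k:k\ge1\}$ at some point $p$. For a fixed $u^*\in\Omega^*$, every iteration lowers the nonnegative number $\|u^k-u^*\|_H^2$ by at least $C\rho(p)^2$, which forces $\rho(p)=0$, that is, $p\in\Omega^*$. By (7) with $u^*=p$, the sequence $\|u^k-p\|_H$ is nonincreasing, and its infimum is $0$ because $p$ lies in the closure of the iterates. $\square$

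This completes the convergence proof, and nothing below is needed for it. The same argument also covers constants that depend on $k$.

**Corollary 1**

*Under the assumptions of Section 2.1, suppose that A1 and A2 hold at iteration $k$ with constants $c_k,m_k>0$ such that*

$$\sum_{k=1}^\infty\frac{c_k^2}{m_k(1+m_k)}=\infty. \tag{10}$$

*Then $\{u^k\}$ converges to a solution of (3).*

*Proof.* The proof of Theorem 1 concerns a single iteration, so (7) holds with $C_k=\gamma(2-\gamma)c_k^2/(m_k(1+m_k))$ in place of $C$. In the proof of Theorem 2, iteration $k$ now lowers the squared distance by at least $C_k\rho(p)^2$. Since $\sum C_k=\infty$, again $\rho(p)=0$, and the rest is unchanged. $\square$

For the classical proximal point algorithm, where $H=I$, $\gamma=1$ and $M_k=t_k^{-1}I$, condition (10) is equivalent to the condition $\sum t_k^2=\infty$ of Brézis and Lions [1].

### 3.3. Convergence rate

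Inequality (9) also contains a rate. We weight the predictors by the step sizes, as Cai, Gu and He [3] do for projection and contraction methods.

**Theorem 3**

*Under the assumptions of Section 2.1, A1 and A2, let $\hat u_N=\sum_{k=1}^N\alpha_k\tilde u^k\big/\sum_{k=1}^N\alpha_k$. Then $\hat u_N\in\Omega$ and*

$$(\hat u_N-u)^TF(u)\le\frac{m}{2c\gamma N}\|u-u^1\|_H^2,\quad\forall u\in\Omega. \tag{11}$$

*Proof.* Convexity gives $\hat u_N\in\Omega$. Dropping the last term of (9), which is nonnegative, and summing over $k$, we obtain

$$2\Big(\sum_{k=1}^N\alpha_k\Big)(\hat u_N-u)^TF(u)\le\|u-u^1\|_H^2 .$$

By (8), $\sum_{k=1}^N\alpha_k\ge N\gamma c/m$, and (11) follows. $\square$

In [5, Theorem 3], a bound of this form, printed with $\|u-u^1\|$ on the right, is asserted for the unweighted average $\bar u_N=\frac1N\sum_{k=1}^N\tilde u^k$. The summation in its proof treats the step size as independent of $k$. Example 2 shows that the assertion can fail under A1 and A2, with either right-hand side.

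## 4. Examples

Identify $R^2$ with the complex plane. Take $\Omega=R^2$, $F(u)=iu$, $H=I$, $\gamma=1$ and $u^1=1$. Then $F$ is monotone and $\Omega^*=\{0\}$. Let $M_k$ be multiplication by a complex number $\mu_k$ with $\operatorname{Re}\mu_k>0$, so that we may take $c_k=\operatorname{Re}\mu_k$ and $m_k=|\mu_k|^2$. From (6a) and (6b),

$$\tilde u^k=\frac{\mu_ku^k}{\mu_k+i},\qquad |d_k|=\frac{|u^k|}{|\mu_k+i|},\qquad |u^{k+1}-u^k|=\frac{\operatorname{Re}\mu_k}{|\mu_k|}\,|d_k|. \tag{12}$$

**Example 1.** The earlier proofs pass through the limit $u^k-\tilde u^k\to0$. This limit is not implicit in our argument, since it can be false in the setting of Corollary 1.

Let $\mu_k=1$ for odd $k$ and $\mu_k=|u^k|-i$ for even $k$. If $u^k\ne0$, the step length in (12) is $|u^k|/\sqrt2$ or $|u^k|/|\mu_k|$, respectively. Both are less than $|u^k|$, so no iterate is zero and all the $\mu_k$ are admissible. The odd terms of (10) equal $1/2$, and hence $u^k\to0$. Nevertheless, $|u^k-\tilde u^k|=1$ for every even $k$.

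**Example 2.** Let $\mu_k=1$ for $k\le6$ and $\mu_k=100$ for $k>6$. Then A1 and A2 hold, $\alpha_k=1/\mu_k$, and $u^{k+1}=\tilde u^k$. The first six predictors are $(1+i)^{-k}$, with imaginary parts

$$-\tfrac12,\quad-\tfrac12,\quad-\tfrac14,\quad0,\quad\tfrac18,\quad\tfrac18,$$

whose sum is $-1$. The later ones are $\tilde u^{6+j}=\frac i8w^j$, where $w=(1+i/100)^{-1}$. Since $|w|\le1$, we have $|w^j-1|\le j|w-1|\le j/100$. Thus $\operatorname{Im}\tilde u^{6+j}\ge9/80$ for $1\le j\le10$, and

$$(\bar u_{16}-u^1)^TF(u^1)=\operatorname{Im}\bar u_{16}\ge\frac1{16}\Big(-1+\frac98\Big)>0 .$$

At $u=u^1$, however, the right-hand side of the bound in [5, Theorem 3] is zero.

The same failure occurs for the TV problem (2). Let $\mathcal Y$ be the whole space, let $z=0$, and let $B$ replace each pixel by the mean of the image. Choose unit vectors $\xi,\eta$ and $s>0$ with $A\xi=s\eta$ and $A^T\eta=s\xi$. Since $A^T$ annihilates constant images, $\eta$ has mean zero, so $B\eta=0$. Under the isometry $a+ib\mapsto(a\xi,b\eta)$, the mapping $F$ acts as multiplication by $si$, and the unit disc is sent into $\Omega$. With $M_k=s\mu_kI$, the iterates are therefore the images of those above.

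This example concerns general matrices satisfying A1 and A2. It does not decide the question for the particular primal-dual matrices used in the experiments of [5].

## 5. Conclusion

We have reproved the global convergence of APPA under the original assumptions A1 and A2, for solvable, continuous, monotone VIs in finite dimensions. Once the classical contraction estimate is written in terms of the distance to the graph, the limit is obtained by minimizing that distance over the closure of the iterates. The same proof works under the weaker condition (10). Under A1 and A2, the estimate also gives an $O(1/N)$ bound for the step-size weighted average, and the weights in that bound cannot in general be omitted.
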